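# Counterfactual Reasoning and Sequential Design with Functional Invariances

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study causal systems that use the same unknown mechanisms at many nodes. The mechanisms are arbitrary, but their inputs and outputs are observed, the inputs are discrete or randomized with known densities, and no hidden variable links two uses. One combinatorial dimension then determines the minimax regret of sequential design up to logarithmic factors, in the worst case over large classes of candidate systems, rewards, and output spaces. The upper bound rests on a confidence interval obtained by splicing logged data into counterfactual trials. For every pair of actual and counterfactual systems, its width matches a lower bound up to logarithmic factors and an explicit term for thinly sampled inputs. That lower bound takes the worst reward and adds one unknown bit to each output.

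## 1. Introduction

Large learning systems are made of few distinct parts. One response model describes many pages, and one controller acts again and again on the same plant. The causal graph of such a system is large, yet it contains only a handful of unknown functions.

Bottou et al. (2013) showed how to predict the effect of an intervention by reweighting randomized logs. Their method needs no model of the unknown functions, accepts continuous variables, and comes with confidence intervals. However, it draws no benefit from repetition. When an intervention changes $H$ factors, the weight is a product of $H$ ratios, and its variance typically grows exponentially with $H$. They leave open how to exploit arbitrary functional invariances in a causal graph (their section 3.5). They also note the lack of a theory of sequential experiments that uses the structure of such a graph (their section 6.4).

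This paper addresses both questions for systems that make at most $H$ calls to unknown mechanisms, in any adaptive order. We assume that inputs and outputs are observed, that inputs are discrete or drawn from known densities, and that no hidden variable acts on two calls. We assume no smoothness, Markov state, function class, or additive reward. The results are the following.

(*i*) *A dimension for sequential design.* We attach a separation dimension $d$ to the input densities that the designer may use. Competing for $T$ trials with the best of $N$ systems costs a regret of order $\sqrt{dT\log N}$, up to factors logarithmic in $H$ and $T$. For *every* family of densities, this is tight for the worst class of $N\ge 256T^2$ systems, with their rewards and output spaces. Theorem 7 gives the exact statement, in which $d$ depends on a scale.

(*ii*) *Confidence intervals without products of weights.* Their leading term is governed by the largest marginal ratio met during a trial. They are optimal for each pair of systems in the worst-reward sense of Theorem 1, up to logarithms and a term for thinly sampled inputs.

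(*iii*) *A measure of the worth of an invariance.* Repeating a mechanism $H$ times multiplies $d$ by about $H$ in some architectures, and by at most a power of $\log H$ in others. The second case includes an arbitrary measurable mechanism with Gaussian inputs of fixed dimension and bounded, context-independent means.

Section 2 defines the model. Section 3 builds the confidence intervals. Section 4 introduces the dimension, and section 5 determines the regret. The appendices contain the coupling estimate, the lower bounds, and the Gaussian calculation. The letter $C$ denotes universal constants, which we do not optimize.

## 2. Modeling Functional Invariances

### 2.1 Mechanisms and Calls

A *mechanism* $f$ draws a context $c\sim p_f(dc)$, receives an input $x$, and returns an output $y\sim p_f(dy\mid c,x)$. Both laws are unknown and arbitrary, and the context may be trivial. There are countably many mechanisms, all spaces are standard Borel, and each input space carries a known $\sigma$-finite measure $dx$. A *site* is a triple $z=(f,c,x)$, and we write $\nu(dz)=p_f(dc)\,dx$.

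A *call* is a known finite function $\kappa\ge0$ of the site that vanishes outside one mechanism $f$ and satisfies $\int\kappa(f,c,x)\,dx=1$ for every $c$. Conditionally on the past, it returns a pair
$$(z,y)\sim\kappa(z)\,\nu(dz)\,p(dy\mid z).$$
A deterministic discrete input corresponds to an indicator function $\kappa$.

A *system* is a known program. It draws a random seed, makes between one and $H$ calls, and computes a reward $\ell\in[0,1]$. The next call, the decision to stop, and the reward are arbitrary measurable functions of the seed and of the pairs returned so far. The seed and the returned pairs form a *trial* $\omega$, which is logged entirely. Repeated trials of a system are independent.

Two nodes of a causal graph share a *functional invariance* when they call the same mechanism. Any pattern of sharing is allowed.

### 2.2 Exposure

The *exposure* after $t$ calls is $K_t=\kappa_1+\dots+\kappa_t$, and $K$ denotes its final value. We also write $K_t(f)$ for the number of these calls addressed to $f$.

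A *location* $v$ is either a mechanism or a site. Let $\bar\nu$ be $\nu$ plus the counting measure on mechanisms. We say that call $t$ *visits* first its mechanism $f_t$ and then its site $z_t$. If the functions $g_t\ge0$ are determined before call $t$ returns, then
$$\mathbb E\sum_t\big[g_t(f_t)+g_t(z_t)\big]=\mathbb E\sum_t\int g_t\,(K_t-K_{t-1})\,d\bar\nu. \tag{1}$$

### 2.3 Special Cases

- A contextual bandit makes one call. So does the click model of Bottou et al.: the context holds the query, ads, and bids, the input is the slate, and the output is the set of clicks. The hidden user intent is allowed because it stays inside one call.
- A fully observed discrete causal network makes one call per node, with the parent values as input. Nodes with equal conditional probability tables share a mechanism.
- A finite time-homogeneous Markov decision process calls one transition mechanism at every step. Policies and rewards may depend on the whole history.
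- A continuous system qualifies when noise of known density is injected before each unknown function and the noisy input is logged.

## 3. Counterfactual Analysis

We hold $n$ trials of an actual system with law $P$. A counterfactual system with law $P^*$ uses the same mechanisms, possibly along a different graph. We ask:

> *How accurately does the log determine the mean reward $Y^*=\mathbb E^*[\ell]$?*

### 3.1 The Attainable Accuracy

Let $\mu=\mathbb E K$ and $\mu^*=\mathbb E^*K$ be the mean exposures, and define
$$\Omega_n=\sup\Big\{\,\mathbb E^*\Big[1\wedge\Big(\sum_t h(z_t)\Big)^{1/2}\Big]\;:\;h\ge0,\;\; n\int h\,\mu\,d\nu\le1\Big\}.$$
This is a modulus of continuity in the spirit of Donoho and Liu (1991). Think of $h(z)$ as the squared size of a perturbation at site $z$. The constraint hides the perturbation from the log, and the objective measures its visibility in one counterfactual trial. Taking $h$ constant, and rescaling $h$, shows that for $1\le s\le n$,
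$$(nH)^{-1/2}\le\Omega_n\le\Omega_s\le\sqrt{n/s}\;\Omega_n. \tag{2}$$

A second quantity accounts for locations where a single trial weighs about as much as $s$ logged trials. With $\tau(v)=\mathbb E[K(v)^2]/\mu(v)$ and $0/0=0$, let
$$\gamma_s=P^*\big\{\text{the trial visits some } v \text{ with } s\,\mu(v)<16\max(K(v),\tau(v))\big\}.$$

Given $\delta\in(0,1)$, set $L=nH$, let $k$ be the smallest odd integer at least $16\log(4L/\delta)$, and set $s=\lfloor n/(5000k)\rfloor$.

**Theorem 1.**

*(a) One can compute from the log and the two programs an interval $I$ that contains $Y^*$ with probability at least $1-\delta$, whatever the mechanisms. When $s\ge1$, its length satisfies*
$$\mathbb E|I|\le C\,k^{3/2}\,\Omega_n+4\gamma_s .$$

*(b) Fix any two systems and any mechanisms. Append to each output a random sign on which no call depends, so that $\Omega_n$ and $\gamma_s$ are unchanged. There are a reward and two laws for the signs such that every estimator of $Y^*$ has mean absolute error at least $\Omega_n/48$ under one of them. Every interval with 90% coverage under both laws has expected length at least $\Omega_n/48$.*

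Appendix B proves part (b). We now construct $I$. When $s=0$ we return $[0,1]$, so assume $s\ge1$.

### 3.2 Replaying a Poisson Table

With discrete inputs, a counterfactual call could be answered by a logged call that had the same input. Continuous inputs never repeat. The soft local time construction of Popov and Teixeira (2015) removes this obstacle.

Give each mechanism an extra *void* input $\bot$, of measure one, with a constant output. A function on locations is read on the void sites $(f,c,\bot)$ as its value at $f$. Its integral over all sites, void sites included, is then its $\bar\nu$-integral. A *table* is a Poisson process of points $(z,y,u)$, with heights $u>0$ and intensity $\nu(dz)\,p(dy\mid z)\,du$, void sites included.

**Lemma 2.** *Consider a procedure that makes a bounded number of calls $\kappa_t$, each determined by the past. Draw independent standard exponential variables $\xi_t$, define the surfaces $G_t=\sum_{r\le t}\xi_r\kappa_r$, and let $G$ be the last one. The points $(z_t,y_t,G_t(z_t))$, together with the points of an independent table that lie above $G$, form a table.*

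*Proof.* Take $g\ge0$ such that $1-e^{-g}$ is integrable for the intensity, and let
$$M_t=\exp\Big(-\sum_{r\le t}g(z_r,y_r,G_r(z_r))+\int_{u\le G_t(z)}(1-e^{-g})\Big).$$
Write $\phi(r)=\int\kappa_t(z)\,\big(1-e^{-g(z,y,G_{t-1}(z)+r\kappa_t(z))}\big)\,\nu(dz)\,p(dy\mid z)$. Given the past, the mean of $M_t/M_{t-1}$ is
$$\int_0^\infty(1-\phi(r))\exp\Big(-r+\int_0^r\phi\Big)dr=1,$$
because $\int_0^\infty\phi<\infty$. Hence the final value of $M_t$ has mean one. After adding the independent points above $G$, the Laplace functional at $g$ equals $\exp(-\int(1-e^{-g}))$, as required. ∎

The lemma can also be read backwards. To *replay* a procedure on a table, answer call $t$ with the unused point that minimizes $(u-G_{t-1}(z))/\kappa_t(z)$, and take this minimum as $\xi_t$. On the table of Lemma 2, this rule recovers the original execution, since all other unused points lie strictly above $G_t$. Therefore a replay on an independent table has exactly the law of a real execution, and the $\xi_t$ are exponential variables independent of that execution.

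Now cut the log into batches of $s$ trials. The first $k$ batches form the *pilot*. The *budget* $b(v)$ is the median, over these batches, of the total exposure of a batch at $v$.

The next $4800k$ batches supply the points. For each of their calls, toss a fair coin, and on tails replace the input by $\bot$ and drop the output. The recorded pair is then the result of a call with density $\kappa_t/2$ on ordinary sites and $1/2$ on the void sites of $f_t$. Lemma 2 turns these pairs into the *logged points* of a table independent of the pilot. They are exactly the points of this table on or below a surface that we call $S$.

### 3.3 Pricing the Data

A replay must not exhaust the logged points at any location. We control its consumption with exponential prices, a device from online routing (Awerbuch et al., 1993).

Let $h\ge0$ be a price function on locations. A *censored run* executes the counterfactual system, but each visit $v$ of call $t$ is passed only with probability
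$$a_t(v)=(1-h(v))_+\;\mathbf 1\{K_t(v)\le b(v)\}.$$
Otherwise the run is abandoned. Concretely, the run tosses a coin with bias $a_t(f_t)$. If this succeeds, it makes a call with density $a_t\kappa_t$ on ordinary sites, puts the remaining mass on $\bot$, and is abandoned if $\bot$ is drawn.

Let $a_h(\omega)$ be the product of the passing probabilities along $\omega$. Completed runs follow the subprobability $a_h(\omega)P^*(d\omega)$, and the probability of abandonment is $U(h)=1-\mathbb E^*a_h$.

The *charge* $J$ of a run is defined by $J(z)=\sum a_t(z)\kappa_t(z)$, summed over the calls made, and by letting $J(f)$ count the calls made to $f$. By construction, $J\le b$, and $J=0$ wherever $h\ge1$. Moreover,
$$\mathbb E\int hJ\,d\bar\nu\le U(h). \tag{3}$$
Indeed, the left side is the expected total price of the passed visits. Since $h\,a_t\le1-a_t$, each visit contributes at most the probability that the run is abandoned there.

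The procedure has two stages.

1. *Learning the prices.* For $l=1,\dots,L$, make a censored run with price $h_l=\exp(\Sigma_{l-1}/b-k)$. Here $\Sigma_{l-1}$ is the total charge of the previous runs.
2. *Sampling.* Make $L$ further censored runs, each with a price drawn independently and uniformly from $h_1,\dots,h_L$.

The prices increase with $l$. A location is no longer charged once its total charge reaches $kb$, so $\Sigma_L\le(k+1)b$. Both stages are replayed, as one long procedure, on the logged points. If some call finds no point, we return $[0,1]$.

**Lemma 3.** *This replay can be coupled with an execution of both stages on the true mechanisms, with the same pilot, so that they differ with probability at most $\delta/(16L)$.*

The proof is in appendix A. We may therefore reason about the true execution.

### 3.4 Confidence Intervals

Let $\sigma(\omega)=\sum_{l\le L}a_{h_l}(\omega)$. Given the pilot and the first stage, the second-stage runs are independent, and completed ones follow $\sigma P^*/L$. The function $\sigma$ is known, so importance sampling applies. Set $w_i=1/\sigma(\omega_i)$ if run $i$ completes, and $w_i=0$ otherwise. Following the logarithmic smoothing of Sakhi et al. (2024), define for $\lambda=1,\dots,L$
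$$\underline Y_\lambda=\frac1\lambda\Big(\sum_i\log(1+\lambda\,\ell_i w_i)-k\Big),\qquad \overline Y_\lambda=1-\frac1\lambda\Big(\sum_i\log\big(1+\lambda(1-\ell_i)w_i\big)-k\Big).$$
The interval $I$ is the intersection of $[0,1]$ and all the intervals $[\underline Y_\lambda,\overline Y_\lambda]$.

Since $\mathbb E[\ell_iw_i]\le Y^*/L$, we have $\mathbb E\prod_i(1+\lambda\ell_iw_i)\le e^{\lambda Y^*}$. Markov's inequality gives
$$\mathbb P\{\underline Y_\lambda>Y^*+x\}\le e^{-k-\lambda x}\qquad(x\ge0), \tag{4}$$
and symmetrically for $\overline Y_\lambda$. Thus $I$ misses $Y^*$ with probability at most $2Le^{-k}+\delta/(16L)\le\delta$.

To bound the width, say that the log *covers* the counterfactual system with constants $(\alpha,\eta)$ when the following holds. For each $\rho\in(0,1]$, there is a function $\Psi_\rho$ of the pilot such that
$$U(h)\le\Psi_\rho+\rho\int bh\,d\bar\nu\quad\text{for all }h\ge0,\qquad\text{and}\qquad\mathbb E\Psi_\rho\le\alpha+\eta/\rho. \tag{5}$$
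We allow the counterfactual system to be drawn at random, independently of the log. In that case $\Psi_\rho$ may depend on the draw, and all expectations include it.

**Proposition 4.** *If (5) holds with $\alpha\ge0$ and $\eta\ge1/L$, then $\mathbb E|I|\le4\alpha+8k\sqrt\eta$.*

*Proof.* We may assume $\eta\le1$. Let $U_l=\mathbb E\,U(h_l)$, which is nondecreasing in $l$, and let $\Phi_l=\mathbb E\int bh_l\,d\bar\nu$.

A median of nonnegative numbers is at most twice their average. Hence $\mathbb E\int b\,d\bar\nu\le4sH$ and $\Phi_1\le4sHe^{-k}\le\eta$. Since $e^x\le1+2x$ on $[0,1]$, inequality (3) gives $\Phi_{l+1}\le\Phi_l+2U_l$, and so $\Phi_l\le\eta+2lU_l$. Applying (5) with $\rho=1/(4l)$ yields $U_l\le\alpha+4l\eta+\eta/4+U_l/2$. Therefore $U_l\le2\alpha+9l\eta$.

Because the prices increase, $\sigma\ge l\,a_{h_l}$. Markov's inequality for $1-a_{h_l}$ then gives
$$\mathbb E\,P^*\{2\sigma<l\}\le2U_l\le4\alpha+18\,l\eta. \tag{6}$$

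Next, subadditivity of $\log(1+x)$ gives
$$\overline Y_\lambda-\underline Y_\lambda\le\Big(1-\frac1\lambda\sum_i\log(1+\lambda w_i)\Big)+\frac{2k}\lambda. \tag{7}$$
The bracket has conditional mean $\mathbb E^*[1-\frac\sigma\lambda\log(1+\frac\lambda\sigma)]\le\mathbb E^*[1\wedge\frac\lambda{2\sigma}]$. By (4), the negative part of the left side has mean at most $2e^{-k}/\lambda$. Furthermore,
$$1\wedge\frac\lambda{2\sigma}\le\frac\lambda L+\sum_{l=\lambda+1}^L\frac{\lambda}{l(l-1)}\,\mathbf 1\{2\sigma<l\}.$$
By (6), the mean of this expression is at most $4\alpha+\lambda\eta\,(19+18\log L)\le4\alpha+2k\lambda\eta$. With Lemma 3 we obtain
$$\mathbb E|I|\le4\alpha+2k\lambda\eta+3k/\lambda+1/L.$$
Choose $\lambda=\lceil\eta^{-1/2}\rceil$. ∎

*Proof of Theorem 1(a).* It remains to verify (5). Let $D=\{v:b(v)\ge s\mu(v)/2\}$. Call a trial *bad* if one of its visits has $v\notin D$ or $K_t(v)>b(v)$.

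Where $s\mu\ge16\tau$, Chebyshev's inequality shows that a batch has exposure below $s\mu/2$ with probability at most $1/4$. By Hoeffding's inequality, the median does so with probability at most $e^{-k/8}$. A trial has at most $2H$ visits, and $2He^{-k/8}\le1/L$. Hence $\mathbb E\,P^*\{\text{bad}\}\le\gamma_s+1/L$.

Given $h$, let $\tilde h(z)=(h\mathbf 1_D)(z)+(h\mathbf 1_D)(f)$, where $f$ is the mechanism of $z$. Let $x=2\int bh\,d\bar\nu$, so that $s\int\tilde h\mu\,d\nu\le x$. Using $\tilde h/\max(1,x)$ in the definition of $\Omega_s$ gives
$$U(h)\le P^*\{\text{bad}\}+\mathbb E^*\Big[1\wedge\sum_t\tilde h(z_t)\Big]\le P^*\{\text{bad}\}+\Omega_s(1+\sqrt x).$$
Since $\Omega_s\sqrt x\le\Omega_s^2/(2\rho)+\rho x/2$, condition (5) holds with $\alpha=\gamma_s+2\Omega_s$ and $\eta=\Omega_s^2$. Conclude with Proposition 4 and (2). ∎

### 3.5 Reading the Bound

The two terms of (7) play the roles of the inner and outer intervals of Bottou et al. The first is the counterfactual mass that the log fails to support. The second is the sampling error.

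Let $W=\max_t\mu^*(z_t)/\mu(z_t)$ be the largest marginal ratio met during a trial. For every $h$ allowed in the definition of $\Omega_n$, we have $\mathbb E^*\sum_t(h\mu/\mu^*)(z_t)\le1/n$. The Cauchy–Schwarz inequality then gives, for every threshold $R$,
$$\Omega_n\le P^*\{W>R\}+\sqrt{\mathbb E^*[W\,\mathbf 1\{W\le R\}]/n}.$$
*A maximum has replaced the product of the weights.* The ratios $\mu^*/\mu$ depend on the unknown mechanisms, and the procedure never estimates them.

Suppose also that $\mu^*\le R\mu$ and that both systems satisfy $K\le B$ for a fixed function $B$. Then $\gamma_s\le\int_{\{s\mu<16B\}}\mu^*\,d\bar\nu\le16R\int B\,d\bar\nu/s$, and
$$\mathbb E|I|\le Ck^{3/2}\sqrt{\frac Rn}+\frac{CkR}{n}\int B\,d\bar\nu.$$
The size of the graph enters the leading term only through the logarithm $k$.

### 3.6 Related Work

Replay by queues or rejection sampling is due to Li et al. (2011) for contextual bandits and to Mandel et al. (2016) for reinforcement learning. Fonteneau et al. (2013) and Giegrich et al. (2023) splice continuous trajectories by nearest neighbors, which requires regularity of the unknown dynamics. Section 3.2 uses known randomization in place of regularity.

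Marginal ratios are known to break the curse of horizon for Markov decision processes with additive rewards (Liu et al., 2018). Those guarantees assume finite state spaces (Yin and Wang, 2020), convergence rates for nuisance functions (Kallus and Uehara, 2020), or realizable function classes (Li and Jiang, 2026). Theorem 1 needs none of these assumptions, although it does not attain the sharp asymptotic variance. When a hidden state links the steps, evaluation can be exponentially hard (Jajoo, 2026). Rabel and Runge (2026) study identification under general symmetries of mechanisms and leave estimation aside.

## 4. Structure

A designer who chooses the experiments needs to know how many essentially different experiments exist. This section makes that number precise.

### 4.1 The Separation Dimension

An *architecture* $\mathcal A$ is any nonempty set of sequences of between one and $H$ calls. A system is *admissible* if the sequence it issues always belongs to $\mathcal A$. For instance, fix a graph in which node $t$ calls mechanism $f_t$ with a density that the designer picks from a family $\mathcal D_t$. Then $\mathcal A=\mathcal D_1\times\dots\times\mathcal D_H$.

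The exposures $K^1,\dots,K^M$ of $M$ sequences of $\mathcal A$ are *$q$-separated* when
$$\int\Big(K^i-\sum_{j\ne i}K^j\Big)_+d\nu\ \ge\ q\qquad\text{for every }i.$$
Each exposure then exceeds the sum of all the others on its *territory* $Z_i=\{K^i>\sum_{j\ne i}K^j\}$. Territories are disjoint, and subfamilies of a separated family remain separated. The *separation dimension* at scale $\varepsilon\in(0,1]$ is
$$d(\varepsilon)=\sup\{\,qM\;:\;\varepsilon\le q\le1,\ \text{some $M$ exposures are $q$-separated}\,\}.$$
It is at least one and is nonincreasing in $\varepsilon$. It depends on the architecture and the context laws, but not on the outputs.

### 4.2 Examples

**Proposition 5.** *Split the sites into two sets $Z'$ and $Z''$. Suppose that the exposures restricted to $Z'$ span a space of dimension $r$, and that they are bounded on $Z''$ by a function $B$. Then $d(\varepsilon)\le r+\int_{Z''}B\,d\nu$.*

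*Proof.* Pick a point of $Z'$ in each territory that meets $Z'$. The values of the corresponding exposures at these points form a strictly diagonally dominant matrix, which is invertible. Hence there are at most $r$ such territories. Every other territory satisfies $q\le\int_{Z_i}B\,d\nu$. ∎

- *Discrete networks.* Without contexts, $d$ is at most the number of distinct pairs (mechanism, input), however many nodes use them.
- *Contextual mechanisms.* Consider $H$ calls to one mechanism with $A\ge2$ inputs and an atomless context law. If the densities ignore the context, then $d\le A$. If they may depend on it, then $(A-1)H\le d\le AH$. For the lower bound, split the contexts into $H$ sets of equal probability. For each set and each non-default input, let all $H$ calls use that input on that set and the default input elsewhere. These exposures are $1$-separated.
- *Gaussian inputs.* Consider $H$ calls to one mechanism with inputs $\mathcal N(\theta_t,\mathrm{Id})$, where $\theta_t\in[0,\Lambda]^m$ is chosen before the context is drawn and $\Lambda>0$. Appendix C shows that
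$$d(\varepsilon)\le6\,\Big\lceil m\Lambda\Big(\Lambda+2\sqrt{2\log(4mH/\varepsilon)}\Big)\Big\rceil^m. \tag{8}$$
By comparison, shifting every mean by one unit gives the ordinary importance weight a second moment of $e^H$.

### 4.3 A Mixture Covers Its Components

**Proposition 6.** *Let the actual system draw, at each trial, an admissible system from a fixed finitely supported distribution. Draw the counterfactual system from the same distribution. Then, for every $\varepsilon\in(0,1]$, condition (5) holds with*
$$\alpha=24\varepsilon,\qquad\eta=121\,d(\varepsilon)\log(e/\varepsilon)/s.$$

*Proof.* Let $\Psi_\rho=P^*\{\text{some visit has }K_t(v)>\rho b(v)\}$. By (1), the visits with $K_t(v)\le\rho b(v)$ have expected total price at most $\rho\int bh\,d\bar\nu$. This gives the first half of (5). To bound $\mathbb E\Psi_\rho$, note that after averaging over its system, the counterfactual trial has the law of a logged trial.

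*Exchangeability.* Let $r=\lceil4/\rho\rceil$ and $m=\lfloor s/r\rfloor$, so that $m+1\ge\rho s/5$. Take independent trials $0,\dots,m$ of the actual system, and set
$$q_i=1\wedge\int\Big(K^i-\sum_{j\ne i}K^j\Big)_+d\nu.$$
For $q\ge\varepsilon$, at most $d(\varepsilon)/q$ of the $q_i$ reach $q$. By symmetry,
$$\mathbb Eq_0\le\varepsilon+\int_\varepsilon^1\frac{d(\varepsilon)}{(m+1)\,q}\,dq\le\varepsilon+\frac{5\,d(\varepsilon)\log(1/\varepsilon)}{\rho s}. \tag{9}$$

*From exposures to visits.* Let $V=K^1+\dots+K^m$, and let $E$ be the event that some visit of trial $0$ has $K^0_t(v)>2V(v)$. If this happens at a mechanism $f$, then $K^0(f)-V(f)\ge1$ and so $q_0=1$.

Call $t$ lands on such a site with conditional probability $g_t=\int\kappa_t\mathbf 1\{K^0_t>2V\}\,d\nu$. These probabilities satisfy $\sum_tg_t\le2\int(K^0-V)_+\,d\nu$, which is below $2$ when $q_0<1$. Hence
$$\mathbb P(E)\le\mathbb P\{q_0=1\}+\mathbb E\sum_tg_t\,\mathbf 1\{g_1+\dots+g_t<2\}\le3\,\mathbb Eq_0.$$

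*Comparison with the budget.* Let $\theta(v)$ be the smallest number with $\mathbb P\{V(v)\le\theta(v)\}\ge1/8$. Consider the first visit of trial $0$ with $K^0_t(v)>2\theta(v)$, if there is one. Since $V$ is independent of trial $0$, the event $E$ then occurs with conditional probability at least $1/8$. Such a visit therefore exists with probability at most $24\,\mathbb Eq_0$.

Each pilot batch contains $r$ disjoint groups of $m$ trials. Each group has exposure below $\theta(v)$ with probability at most $1/8$. With probability at least $3/4$, the batch thus has exposure at least $r\theta(v)/2\ge2\theta(v)/\rho$. By Hoeffding's inequality, $\rho b(v)\ge2\theta(v)$ except with probability $e^{-k/8}$.

Altogether, $\mathbb E\Psi_\rho\le24\,\mathbb Eq_0+2He^{-k/8}$, and (9) completes the proof. ∎

## 5. Sequential Design

### 5.1 The Minimax Regret

A learner is given a class $\Pi$ of at most $N\ge2$ admissible systems, each with its own known reward function. It runs $T$ trials, choosing each system $\pi_t\in\Pi$ in view of the previous trials. Writing $Y^\pi$ for the mean reward, its regret is
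$$\mathbb E\sum_{t\le T}\Big(\max_{\pi\in\Pi}Y^\pi-Y^{\pi_t}\Big).$$

Fix the architecture and the context laws. The minimax regret of $\Pi$ is the regret of the best learner under the worst output kernels. Let $\mathcal R(T,N)$ be its supremum over output spaces and classes $\Pi$.

**Theorem 7.** *Consider any architecture.*

*(a) For every $\varepsilon\in(0,1]$ with $d(\varepsilon)<\infty$, a learner that knows only $\Pi$, $H$, $T$, $\varepsilon$, and $d(\varepsilon)$ achieves regret at most*
$$C\Big(\varepsilon T+\log^2(2HT)\sqrt{d(\varepsilon)\,T\log(NT)}\Big).$$

*(b) Let $\varepsilon_*=1\wedge\inf_{0<\varepsilon\le1}\max\big\{\varepsilon,\sqrt{d(\varepsilon)\log(NT)/T}\big\}$. Whenever $N\ge256\,T^2$,*
$$\frac{T\varepsilon_*}{320}\ \le\ \mathcal R(T,N)\ \le\ C\,T\varepsilon_*\log^2(2HT).$$

The upper bound in (b) follows from (a). Appendix B proves the lower bound with non-adaptive systems. It therefore applies to every fixed graph whose input densities the designer picks, as in section 4.1.

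### 5.2 The Learning Algorithm

Run $n\le T$ trials from a mixture of candidates, and compute the interval of section 3 for every candidate with $\delta=1/64$. By Propositions 4 and 6, a candidate drawn from the mixture receives an interval of expected length at most $\Delta_n/8$, where
$$\Delta_n=C\Big(\varepsilon+\log^{3/2}(2HT)\sqrt{d(\varepsilon)\log(e/\varepsilon)/n}\Big).$$
For large enough $C$, this also holds when $s=0$. Call an interval *short* if its length is at most $\Delta_n$. The drawn candidate receives a short interval with probability at least $7/8$.

To serve all candidates, we reweight them in the manner of Clarkson (1995). Perform $m=\lceil4\log(2NT^2)\rceil$ rounds of $n$ fresh trials. In each round, give $\pi$ a probability proportional to $e^{-S_\pi}$, where $S_\pi$ counts its short intervals so far.

In conditional expectation, each round multiplies $\sum_\pi e^{-S_\pi}$ by at most $\frac18+\frac7{8e}\le e^{-0.8}$. Hence some candidate ends with $S_\pi\le m/2$ with probability at most $Ne^{-0.3m}$. A given candidate receives $m/4$ or more intervals that miss its mean with probability at most $2^m64^{-m/4}\le e^{-0.3m}$.

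Therefore, except with probability $2Ne^{-0.3m}\le T^{-2}$, more than half of the short intervals of every candidate contain its mean. The median of their midpoints then estimates $Y^\pi$ within $\Delta_n/2$. (An empty interval is given midpoint zero.)

The learner applies this procedure in phases $j=1,2,\dots$, with $n=2^j$, until the $T$ trials are spent. After each phase, it discards the candidates whose estimate is more than $\Delta_n$ below the best one, as in policy elimination (Dudík et al., 2011).

*Proof of Theorem 7(a).* We may assume $\varepsilon\ge1/T$, since $d$ is nonincreasing. With probability at least $1-1/T$, all estimates in all completed phases are accurate. The best candidate then survives, and every survivor of phase $j$ is within $2\Delta_{2^j}$ of it. The regret is at most
$$1+\min(2m,T)+\sum_{j:\,m2^j\le T}m2^{j+1}\cdot2\Delta_{2^j}\le C\Big(\varepsilon T+\log^2(2HT)\sqrt{d(\varepsilon)\,mT}\Big).$$
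Since $m\le C\log(NT)$, this is the claimed bound. ∎

### 5.3 Discussion

With one call per trial, Proposition 5 and Theorem 7 recover the stochastic case of the bounds of Auer et al. (2002) and McMahan and Streeter (2009), up to logarithms. Eldowa et al. (2024) sharpen those bounds with a chi-squared capacity and prove nearly matching lower bounds for three families of policies. Their results also hold against an adversary. Treating a whole trial as one outcome can, however, make their capacity exponential in $H$.

For causal bandits, Lattimore et al. (2016) assume that the laws of the parents of the reward are known. Yabe et al. (2018) remove this assumption for binary networks. Their parameter is at least the number of nodes, and they do not use invariances. The decision–estimation coefficient (Foster et al., 2021) characterizes regret up to an estimation complexity that is infinite here, or after a convexification that the present models do not in general satisfy.

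Theorem 7 describes the worst class within an architecture, and a particular class can be easier. Markov policies with additive rewards in a finite decision process do not pay the factor $\log N$ (Zhang et al., 2021). The complexity of a prescribed policy class under arbitrary Markov dynamics is a different question (Jia et al., 2023; arXiv:2612.24588).

## 6. Conclusion

When inputs are observed and either discrete or randomized, and no hidden variable links the calls, any pattern of functional invariances can be exploited without modeling the mechanisms. The log acts as a simulator with a budget, and prices decide how to spend it. The separation dimension then measures the worst-case cost of learning.

Several questions remain. We have not shown that the term $\gamma_s$ or the logarithmic factors are necessary. The constants are large, and the learner enumerates its candidates. Hidden variables shared between calls lie outside the model.

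## Appendices

### A. Validity of the Replay

We prove Lemma 3. The replay on the complete table is a true execution. It coincides with the replay on the logged points whenever it uses only logged points. This is guaranteed unless an unlogged point has height at most $15kb$, or the complete replay uses a point above $15kb$.

**Unlogged points.** Their expected number below $15kb$ is $\mathbb E\int(15kb-S)_+$. Fix a site, and let $V$ be the exposure of one batch there.

For nonnegative $a_i$ with sum one, $\mathbb E\exp(-4\sum a_i\xi_i)\le1/5$. Hence $\mathbb P\{\sum a_i\xi_i\le1/5\}\le e^{4/5}/5<1/2$. When $V>0$, a batch therefore raises $S$ by more than $V/10$ with conditional probability at least $1/2$.

For $r>0$, let $p=\mathbb P\{V>r\}$. There are two cases.

- If $p\ge1/8$, each of the $4800k$ batches contributes more than $r/10$ with probability at least $1/16$. Chernoff's bound gives $\mathbb P\{S\le15kr\}\le e^{-300k/8}\le8p\,2^{-k/2}$.
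- If $p<1/8$, then $\mathbb P\{b>r\}\le2^kp^{k/2}\le8p\,2^{-k/2}$.

Since $b$ and $S$ are independent,
$$\mathbb E(15kb-S)_+=15k\int_0^\infty\mathbb P\{b>r\}\,\mathbb P\{S\le15kr\}\,dr\le120\,k\,2^{-k/2}\,\mathbb EV.$$
The integral over all sites is at most $240\,ksH\,2^{-k/2}$.

**High points.** Let $G_t$ be the surfaces of the complete replay, $G$ the last one, and $\kappa_t$ its calls. At each site, given the past, the memoryless property gives
$$\kappa_t\,\mathbb P\{G_t>15kb\}=\mathbb E\big[(G_t-15kb)_+-(G_{t-1}-15kb)_+\big].$$
The expected number of points used above $15kb$ is therefore $\mathbb E\int(G-15kb)_+$.

Fix the pilot and a site with $b>0$; elsewhere $G=0$. Let $\Sigma'$ be the total charge of the second stage. Every call has density at most $b$, and the densities sum to at most $\Sigma_L+\Sigma'$. Integrating out the exponential variables, with $1/(1-x)\le e^{2x}$ for $0\le x\le1/5$, gives
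$$\mathbb E\,e^{G/(5b)}\le e^{0.4(k+1)}\;\mathbb E\,e^{0.4\Sigma'/b}.$$

Let $\bar\Sigma$ be the sum of the conditional mean charges of the first-stage runs. It is also the mean of $\Sigma'$ given the first stage. A variable $X\in[0,1]$ satisfies $\mathbb Ee^{0.4X}\le e^{\mathbb EX/2}$ and $\mathbb Ee^{-X}\le e^{-\mathbb EX/2}$.

The first inequality, applied to the second stage, gives $\mathbb Ee^{0.4\Sigma'/b}\le\mathbb Ee^{\bar\Sigma/(2b)}$. The second, applied successively in the first stage, gives $\mathbb Ee^{\bar\Sigma/(2b)-\Sigma_L/b}\le1$. Since $\Sigma_L\le(k+1)b$, it follows that $\mathbb Ee^{\bar\Sigma/(2b)}\le e^{k+1}$. Therefore
$$\mathbb E(G-15kb)_+\le5b\,e^{-3k}\,e^{1.4(k+1)}\le5b\,e^{-k}.$$
Integrating over the sites and the pilot gives at most $20\,sHe^{-k}$.

The two failure probabilities sum to at most $L\,2^{-k/2}\le\delta/(16L)$. ∎

### B. Lower Bounds

Let $e_t$ be independent signs with means $\beta_t\in[0,1)$, and let $\Theta=\sum_te_t\operatorname{artanh}\beta_t$. Their density with respect to fair signs is $e^\Theta\prod_t\sqrt{1-\beta_t^2}$. For fair signs, Khintchine's inequality states that $\mathbb E_0|\sum a_te_t|\ge\|a\|_2/\sqrt2$ (Szarek, 1976). Hence
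$$\mathbb E\operatorname{sign}\Theta=\prod_t\sqrt{1-\beta_t^2}\;\;\mathbb E_0\sinh|\Theta|\ \ge\ \frac{\|\beta\|_2}{\sqrt2}\prod_t\sqrt{1-\beta_t^2}. \tag{10}$$
The left side is the total variation distance between the laws with means $\beta$ and $-\beta$. It cannot increase when $\beta$ is shrunk, because shrinking amounts to flipping the signs at random.

#### B.1 Proof of Theorem 1(b)

Choose $h\le1$ that attains at least half of the supremum defining $\Omega_n$, and let $\beta=\sqrt h/4$. The sign at site $z$ has mean $\beta(z)$ under the first law and $-\beta(z)$ under the second. The reward is $(1+\operatorname{sign}\Theta)/2$, with $\beta_t=\beta(z_t)$.

Condition on the trial without its signs, and shrink $(\beta_t)$ to norm at most $1/4$ if necessary. By (10), the two conditional mean rewards differ by at least $\frac18\big(1\wedge(\sum_th(z_t))^{1/2}\big)$. The two values of $Y^*$ thus differ by some $\Delta\ge\Omega_n/16$.

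The Kullback–Leibler divergence between the two laws of the log is at most $3n\int\beta^2\mu\,d\nu\le3/16$. By Pinsker's inequality, their total variation distance is below $1/3$. The two mean absolute errors of any estimator therefore sum to at least $2\Delta/3$. An interval with 90% coverage under both laws contains both values with probability at least $1-0.2-1/3>1/3$. ∎

#### B.2 Proof of the lower bound in Theorem 7(b)

Take $0<\varepsilon<\varepsilon_*$. There are $q\in[\varepsilon,1]$ and $M$ exposures that are $q$-separated, with
$$qM\log(NT)>T\varepsilon^2. \tag{11}$$
We may assume $M\le T$, since (11) holds for $M=T$. Let $Q=\lfloor N/T\rfloor$. Then $Q\ge256$ and $Q^3\ge NT$.

**The class.** Let $m_i=\int_{Z_i}K^i\,d\nu\ge q$ and $a_{ji}=\int_{Z_i}K^j\,d\nu/m_i$. By the definition of a territory, $\sum_ja_{ji}\le2$. Hence the set $\mathcal I=\{j:\sum_ia_{ji}\le4\}$ has at least $M/2$ elements.

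Each output consists of $Q$ independent signs. For $i\in\mathcal I$ and $l\le Q$, system $(i,l)$ issues the $i$-th sequence of calls. It adds up the $l$-th signs returned at sites of $Z_i$, and its reward is $(1+\operatorname{sign}(\text{sum}))/2$. There are at most $N$ such systems.

In the null environment, all signs are fair. In environment $(i,l)$, the $l$-th sign on $Z_i$ has mean $\beta_i=\varepsilon/(20\sqrt{qm_i})$, and the other signs stay fair. Since territories are disjoint, every system other than $(i,l)$ then has mean reward $1/2$.

**The gap.** The number $X$ of calls of sequence $i$ that land in $Z_i$ is a sum of independent Bernoulli variables. Thus $\mathbb EX=m_i$ and $\mathbb EX^2\le m_i(m_i+1)$.

The function $g(x)=x^{-1/2}(1-\beta_i^2)^{x/2}$ is convex and decreasing. Jensen's inequality under the size-biased law of $X$ gives $\mathbb E[Xg(X)]\ge m_i\,g(m_i+1)$. We also have $\beta_i^2(m_i+1)\le1/2$ and $m_i/(m_i+1)\ge q/2$. By (10), the mean reward of $(i,l)$ in its own environment exceeds $1/2$ by at least
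$$\frac{\beta_i}{2\sqrt2}\,m_i\,g(m_i+1)\ \ge\ \frac{\beta_i\,m_i}{4\sqrt{m_i+1}}\ \ge\ \frac{\varepsilon}{120}.$$

**A neglected territory.** Fix a learner, and let $X_i$ count all its calls that land in $Z_i$. In the null environment, $\sum_{i\in\mathcal I}\mathbb E_0X_i/m_i\le4T$. By (11), some $i\in\mathcal I$ therefore satisfies
$$\beta_i^2\,\mathbb E_0X_i\le\frac{\varepsilon^2}{400q}\cdot\frac{8T}M\le\frac{\log Q}{16}.$$
With $r=\lfloor\log Q/(2\beta_i^2)\rfloor$, Markov's inequality gives $\mathbb P_0\{X_i>r\}\le1/8$.

**Change of measure.** Draw in advance the successive outputs returned on $Z_i$. Let $\Lambda_l$ be the likelihood ratio of the first $r$ of them between environment $(i,l)$ and the null. Under the null, the $\Lambda_l$ are independent, have mean one, and have second moment $(1+\beta_i^2)^r\le\sqrt Q$.

Let $\hat\pi$ be the system run in a uniformly chosen trial. The event $\{X_i>r\}\cup\{\hat\pi=(i,l)\}$ does not depend on the outputs on $Z_i$ beyond the first $r$. Therefore
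$$\frac1Q\sum_l\mathbb P_{i,l}\{\hat\pi=(i,l)\}\le\frac18+\mathbb E_0\Big|\frac1Q\sum_l\Lambda_l-1\Big|+\frac1Q\,\mathbb E_0\max_l\Lambda_l\le\frac18+2Q^{-1/4}\le\frac58.$$
In some environment, the regret is thus at least $\frac38\,T\cdot\frac\varepsilon{120}=T\varepsilon/320$. Let $\varepsilon$ increase to $\varepsilon_*$. ∎

### C. Gaussian Inputs

We prove (8). The exposures do not depend on the context, so we view them as functions of the input. Let $t=\sqrt{2\log(4mH/\varepsilon)}$. Each exposure has mass at most $\varepsilon/2$ outside the box $[-t,\Lambda+t]^m$. Every territory of a $q$-separated family with $q\ge\varepsilon$ therefore meets this box.

After division by the standard Gaussian density, an exposure is a positive combination of functions $e^{\langle\theta,x\rangle}$ with $\theta\in[0,\Lambda]^m$. The partial derivatives of $\log(K^i/\sum_jK^j)$ thus lie in $[-\Lambda,\Lambda]$.

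Cover the box with $\lceil m\Lambda(\Lambda+2t)\rceil^m$ cubes of side $1/(m\Lambda)$. The ratio $K^i/\sum_jK^j$ exceeds $1/2$ on $Z_i$, and so it exceeds $1/(2e)$ throughout any cube that meets $Z_i$. These ratios sum to one. Hence fewer than six territories meet each cube. ∎
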